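# Analysis of the limit sets of SPSA with a constant sensitivity parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous perturbation stochastic approximation with a constant sensitivity parameter (SPSA-C) is known to approach a neighborhood of the minimum set. We ask what it does inside that neighborhood when the objective is smooth and strongly convex. Let $d$ be the dimension, $\kappa$ the condition number and $\rho=(\kappa-1)/(\kappa+1)$. The answer is governed by $\rho^4d$. The limit set of the iterates has Hausdorff dimension at most $\lceil5\rho^4d\rceil$. Conversely, every smooth inward-pointing flow, in dimension up to a constant multiple of $\rho^4d$, is the limiting dynamics of SPSA-C for some objective. As $d\to\infty$, the guarantee of a unique limit is lost exactly at $\rho^4d=\pi^2/(8\Gamma(5/4)^4)=1.827\ldots$. The guarantee of almost sure convergence is lost between $3.458$ and $3.656$. In particular, SPSA-C can cycle forever when $\kappa=1+O(d^{-1/4})$, and this order is optimal. If $\kappa$ is unrestricted, convergence is guaranteed if and only if $d\le2$.

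## 1 Introduction

Consider the problem of minimizing a smooth, strongly convex function $f:\mathbb R^d\to\mathbb R$ from its values alone. Spall's SPSA method [16], run with a fixed sensitivity parameter $c>0$, is the recursion

$$x_{n+1}=x_n-\gamma(n)\,\frac{f(x_n+c\Delta_n)-f(x_n-c\Delta_n)}{2c}\,\Delta_n. \tag{1}$$

Here the $\gamma(n)$ are step-sizes and the $\Delta_n$ are independent and uniform on $\{\pm1\}^d$.

Ramaswamy and Bhatnagar [13] call this scheme SPSA-C. They treat it as gradient descent with non-diminishing, bounded errors. Their theory places the limit set in a neighborhood of the minimum set, and shows that it is internally chain transitive for a differential inclusion. This leaves a basic question open. *Is the limit set a single point, and if not, how complicated can it be?*

The iterates follow the o.d.e.

$$\dot x=-h(x),\qquad h(x):=c^{-1}\,\mathbb E[\Delta f(x+c\Delta)], \tag{2}$$

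where $\Delta$ is uniform on $\{\pm1\}^d$. For quadratic objectives, such as those in the experiments of [13], we have $h=\nabla f$. If $\Delta$ were Gaussian or uniform on a sphere, $h$ would be the gradient of a smoothed, still strongly convex, objective [4, 11]. One may therefore expect a constant $c$ merely to displace the limit. We show that this expectation fails for random signs, even when the condition number is close to one.

### 1.1 Our contributions

**(1)** The largest possible Hausdorff dimension of the limit set is of order $\rho^4d$, up to an additive constant (Corollary 1). The lower bound comes from realizing arbitrary flows inside (2) (Theorem 2).

**(2)** The condition number up to which SPSA-C is guaranteed a unique limit is $1+(2.325\ldots+o(1))\,d^{-1/4}$. The constant is exact.

**(3)** Almost sure convergence survives beyond this point. For large $d$ its threshold lies between $1+2.727\,d^{-1/4}$ and $1+2.766\,d^{-1/4}$.

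**(4)** SPSA-C converges on every smooth, strongly convex objective with bounded Hessian if and only if $d\le2$.

All of these results hold for every fixed $c>0$.

## 2 Definitions used in this paper

Norms and Lipschitz constants are Euclidean, except for the $\ell^1$ norm $\|\cdot\|_1$. The open ball of radius $r$ about the origin is $B_r$, and $\Phi_t$ is the flow of (2).

***[Limit set]*** $\mathcal L$ is the set of accumulation points of $\{x_n\}$.

***[Invariant set, attractor]*** A set $K$ is invariant if $\Phi_t(K)=K$ for all $t$. An attractor is a non-empty, compact, invariant, asymptotically stable set. By the converse Lyapunov theorem [19], its basin carries a smooth function $W\ge0$ with compact sublevel sets. This function vanishes exactly on the attractor and has negative derivative along the flow elsewhere. In particular, every compact invariant subset of the basin lies in the attractor.

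***[$k$-contracting]*** Let $\mathcal P_k$ be the set of $k\times d$ matrices with orthonormal rows. We call (2) $k$-contracting if there is $\delta>0$ with $\operatorname{tr}(P\,Dh(x)P^T)\ge\delta$ for all $x$ and all $P\in\mathcal P_k$. By Liouville's formula, $D\Phi_t$ then multiplies $k$-dimensional volumes by at most $e^{-\delta t}$ for $t\ge0$.

***[Inward field]*** This is a $C^\infty$ vector field $X$ on $\mathbb R^k$ with $\langle X(z),z\rangle<0$ whenever $\|z\|\ge1$.

***[Carrying a field]*** We say that $f$ carries $X$ if there are $\tau>0$ and a positive multiple $J$ of a linear isometry $\mathbb R^k\to\mathbb R^d$ such that

- $-h(Jz)=\tau JX(z)$ for $\|z\|\le1$, and
- $J$ maps every attractor of $X$ to an attractor of (2).

It carries $X$ *globally* if, in addition, every compact invariant set of (2) lies in $J(B_1)$.

***[The constants $\lambda_k$]*** For a standard Gaussian vector $G$ in $\mathbb R^k$, put

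$$\lambda_k:=\frac{\pi k^3\,(\mathbb E\|G\|)^2}{2\,(\mathbb E\|G\|^{3/2})^4}.$$

The Cauchy–Schwarz inequality gives $\lambda_k\ge\pi k/2$. The first two values are

$$\lambda_1=(\mathbb E|G_1|^{3/2})^{-4}=\frac{\pi^2}{8\Gamma(5/4)^4}=1.827\ldots,\qquad \lambda_2=\frac{\pi^2}{4\Gamma(7/4)^4}=3.458\ldots$$

## 3 Assumptions and comparison to previous literature

### 3.1 Assumptions

**(A1)** $f$ is $C^3$ and $\mu I\preceq\nabla^2f\preceq LI$, where $0<\mu<L$. We write $\kappa=L/\mu$ and $\rho=(L-\mu)/(L+\mu)$. The class of such $f$ with a given $\rho\in(0,1)$ is $\mathcal F(d,\rho)$.

**(A2)** The initial point and step-sizes are deterministic, with $\gamma(n)>0$, $\sum\gamma(n)=\infty$ and $\sum\gamma(n)^2<\infty$.

Replacing $f$ by $c^{-2}f(c\,\cdot)$ and $x_n$ by $x_n/c$ preserves (A1). *We therefore take $c=1$ from now on.* Rescaling $f$ and the step-sizes also lets us take $\mu=1-\rho$ and $L=1+\rho$ when convenient.

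Write $\mathsf Hg(x):=\mathbb E[\Delta g(x+\Delta)]$. Then $h=\mathsf Hf$ is $C^3$ and

$$Dh(x)=\mathbb E[\Delta\,\nabla f(x+\Delta)^T]. \tag{3}$$

This matrix is bounded in $x$, since $\nabla f(x)$ may be subtracted from $\nabla f(x+\Delta)$.

**Lemma 1.** *Almost surely the iterates are bounded, and $\mathcal L$ is a non-empty, compact, connected, invariant and internally chain transitive set of (2). The zero set $\mathcal Z$ of $h$ is compact.*

*Proof.* The difference quotient in (1) is within $Ld/4$ of $\langle\nabla f(x_n),\Delta_n\rangle$. Bessel's inequality gives $\|h-\nabla f\|\le Ld/4$. Hence $\langle h(x),x-x^*\rangle>0$ outside the closed ball $B$ of radius $Ld/(4\mu)$ about the minimizer $x^*$. In particular $\mathcal Z\subset B$.

The function $U=1+\operatorname{dist}(\cdot,B)^2$ has a Lipschitz gradient, and $\langle\nabla U,h\rangle\ge0$. Also $\|x_{n+1}-x_n\|^2\le C\gamma(n)^2U(x_n)$. Therefore

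$$\mathbb E[U(x_{n+1})\mid x_0,\dots,x_n]\le(1+C'\gamma(n)^2)\,U(x_n).$$

By supermartingale convergence the iterates are bounded. The martingale part of (1) then has finite predictable quadratic variation, so it converges. The remaining claims follow from the limit set theorem [1, Proposition 4.1 and Theorem 5.7]. ∎

### 3.2 Relevance of our results

**(1)** Spall [16] obtains convergence by letting the sensitivity parameter vanish. For persistent errors, [13] locates the limit set near the minimum set. Tadić and Doucet [17] and Bolte, Le, Moulines and Pauwels [2] bound its distance from the critical set. These results do not decide whether (1) converges.

**(2)** For a single-observation variant of SPSA, Lauand and Meyn [6, Proposition 2.1] prove convergence to the unique zero of the mean field when the perturbation is sufficiently small. The required smallness depends on the objective. Our conditions involve only $d$ and $\kappa$, and are matched by counterexamples. We know of no earlier condition-number threshold or dimension estimate for (1).

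**(3)** Several ideas come from elsewhere.

- Non-convex Lipschitz functions on the cube can fluctuate by $d^{1/4}$. This classical example shows why Talagrand's concentration inequality needs convexity [8].
- Lemma 3 is an observable-diameter estimate in the sense of Gromov [5], proved by Marton's transportation method [10].
- Smith [15] and Li and Muldowney [9] proved that bounded solutions of 2-contracting o.d.e.s converge. Stochastic iterates also require control of chain recurrence and of drift along arcs of equilibria, which Lemma 5 provides.
- Realizing arbitrary dynamics within a restricted class of equations follows the examples of Smale [14] and Poláčik [12].

## 4 Proof of convergence and non-convergence

We start with a standard trapping estimate.

**Lemma 2.** *Let $W$ be $C^2$ on an open set $O$, with $\langle\nabla W,h\rangle\ge0$ there. Let $a<b$, and suppose that $K=\{x\in O:W(x)\le b\}$ is compact. If $x_n\in K$ and $W(x_n)\le a$, then the conditional probability of ever leaving $K$ is at most $C\sum_{j\ge n}\gamma(j)^2$. The constant $C$ is independent of $n$ and of the step-sizes.*

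*Proof.* Call the sum $\Sigma$. By enlarging $C$ we may assume that $\Sigma$ is small. Every step from $K$ then stays in a fixed compact neighborhood of $K$ inside $O$. Up to and including the step that leaves $K$, Taylor's formula gives

$$W(x_{j+1})\le W(x_j)+\gamma(j)\xi_j+C'\gamma(j)^2,$$

where the $\xi_j$ are martingale differences bounded by $C'$. We may assume $C'\Sigma\le(b-a)/2$. An exit then forces the stopped martingale $\sum\gamma(j)\xi_j$ above $(b-a)/2$, and Doob's inequality gives the bound. ∎

By (3), volume contraction is a question about Lipschitz maps on the cube. Define

$$\Lambda(d,k):=\sup\big\{\mathbb E\langle P\Delta,\Psi(\Delta)\rangle:\ P\in\mathcal P_k,\ \Psi:\{\pm1\}^d\to\mathbb R^k\text{ is 1-Lipschitz}\big\}.$$

**Lemma 3.** *If $\Psi:\{\pm1\}^d\to\mathbb R^k$ is 1-Lipschitz, then $V:=\mathbb E\|\Psi-\mathbb E\Psi\|^2\le\sqrt{4.93\,dk}$. Consequently $\Lambda(d,k)<k(5d/k)^{1/4}$.*

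*Proof.* Assume $\mathbb E\Psi=0$ and $V>0$. Let $Y=\Psi(\Delta)+\sigma G$, where $G$ is an independent standard Gaussian vector and $k\sigma^2=V/15$. Let $\nu_Y$ be the law of $\Delta$ given $Y$, and $D_Y$ its relative entropy with respect to the uniform law.

The mean of $D_Y$ is the mutual information of $\Delta$ and $Y$. Gaussians maximize entropy for a given second moment, so $\mathbb ED_Y\le\frac k2\log16$.

Let $e_Y$ and $V_Y$ be the mean and total variance of $\Psi$ under $\nu_Y$. Then

$$\mathbb E\|e_Y\|^2+\mathbb EV_Y=V,\qquad \mathbb EV_Y\le\mathbb E\|\Psi-\tfrac{15}{16}Y\|^2=V/16.$$

Marton's inequality [10] couples $\xi\sim\nu_Y$ with a uniform $\xi'$ so that their expected Hamming distance is at most $\sqrt{dD_Y/2}$. Each differing coordinate contributes $4$ to $\|\xi-\xi'\|^2$. Thus, for fixed $Y$,

$$\|e_Y\|^2+(\sqrt V-\sqrt{V_Y})^2\le\mathbb E\|\Psi(\xi)-\Psi(\xi')\|^2\le4\sqrt{dD_Y/2}.$$

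Averaging over $Y$ and using Jensen's inequality gives $\frac32V\le2\sqrt{dk\log16}$. Since $\frac{16}9\log16<4.93$, the first claim follows. The second follows from Cauchy–Schwarz and $\mathbb E\|P\Delta\|^2=k$. ∎

Conditioning on the coordinates outside a set $I$, we also obtain, for any vectors $p_i\in\mathbb R^k$,

$$\Big|\mathbb E\Big\langle\sum_{i\in I}p_i\Delta^i,\Psi(\Delta)\Big\rangle\Big|\le\Big(\sum_{i\in I}\|p_i\|^2\Big)^{1/2}(5k|I|)^{1/4}. \tag{4}$$

This controls the error terms in the following sharper estimate.

**Lemma 4.** *For fixed $k$, $\ \limsup_{d\to\infty}d^{-1/4}\Lambda(d,k)\le k\lambda_k^{-1/4}$.*

*Proof. Step 1: reduction to finitely many sums.* Fix $\eta\in(0,1)$ and an $\eta$-net $q_1,\dots,q_M$ of $\overline B_{1/\eta}\subset\mathbb R^k$, with $M\ge k$. Let $P$ have columns $p_i$, so that $\sum\|p_i\|^2=k$.

Discard the indices with $\sqrt d\,\|p_i\|>1/\eta$. There are at most $k\eta^2d$ of them. Assign each remaining $i$ to a class $l$ with $\|\sqrt d\,p_i-q_l\|\le\eta$. Let $d_l$ be the size of class $l$, and $S_l$ the sum of the $\Delta^i$ in it. Two applications of (4) give

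$$\mathbb E\langle P\Delta,\Psi\rangle\le\mathbb E\Big\langle d^{-1/2}\sum_lq_lS_l,\Psi\Big\rangle+C_k\sqrt\eta\,d^{1/4}. \tag{5}$$

Let $Q$ have columns $\sqrt{d_l/d}\,q_l$. It has the same operator norm as the rounded version of $P$, so $\|Q\|\le1+\eta$.

*Step 2: passage to Gaussian variables.* Put $\bar\Psi(s)=\mathbb E[\Psi\mid S=s]$. Couple all these conditional laws by ordering each class uniformly at random and placing the plus signs first. This shows that

$$\|\bar\Psi(s)-\bar\Psi(s')\|^2\le2\|s-s'\|_1.$$

Extend $\bar\Psi$ to $\mathbb R^M$ by rounding each coordinate to the nearest possible value of $S_l$. Subtract a constant so that $\bar\Psi(0)=0$; this does not affect (5). Then $\Theta(y):=d^{-1/4}\bar\Psi(\sqrt d\,y)$ satisfies

$$\|\Theta(y)-\Theta(y')\|^2\le2\|y-y'\|_1+4M/\sqrt d. \tag{6}$$

Let $D=\operatorname{diag}(\sqrt{d_l/d})$, and let $Z$ be standard Gaussian in $\mathbb R^M$. By the central limit theorem, a sum of $j$ signs can be coupled to $N(0,j)$ with mean square error $o(j)$. Hence we can arrange $\mathbb E\|S/\sqrt d-DZ\|^2\to0$, uniformly in the class sizes. By (6) and Cauchy–Schwarz, the first term on the right of (5) equals

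$$d^{1/4}\big(\mathbb E\langle QZ,\Theta(DZ)\rangle+o(1)\big),$$

uniformly in $P$ and $\Psi$.

*Step 3: reflection.* Let $\Pi$ be the orthogonal projection onto a $k$-dimensional space containing the rows of $Q$. The vector $Z'=Z-2\Pi Z$ is standard Gaussian, and $QZ'=-QZ$. By (6),

$$\begin{aligned}\mathbb E\langle QZ,\Theta(DZ)\rangle&=\tfrac12\,\mathbb E\langle QZ,\Theta(DZ)-\Theta(DZ')\rangle\\&\le(1+\eta)\,\mathbb E\big[\|\Pi Z\|\,\|D\Pi Z\|_1^{1/2}\big]+o(1).\end{aligned}$$

The direction $u=\Pi Z/\|\Pi Z\|$ is independent of $\|\Pi Z\|$. With $G$ as in Section 2 and $e_l$ the coordinate vectors,

$$\mathbb E\|Du\|_1=\frac{\mathbb E|G_1|}{\mathbb E\|G\|}\sum_l\sqrt{d_l/d}\;\|\Pi e_l\|\le\frac{\sqrt{2k/\pi}}{\mathbb E\|G\|}.$$

By Jensen's inequality,

$$\mathbb E\big[\|\Pi Z\|\,\|D\Pi Z\|_1^{1/2}\big]\le\mathbb E\|G\|^{3/2}\Big(\frac{\sqrt{2k/\pi}}{\mathbb E\|G\|}\Big)^{1/2}=k\lambda_k^{-1/4}.$$

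Let $d\to\infty$ and then $\eta\to0$. ∎

**Lemma 5.** *If (2) is 2-contracting, then $x_n$ converges almost surely.*

*Proof. Step 1: the limit set consists of equilibria.* Let $\omega=\sum h_i\,dx_i$ and $\beta=d\omega$. The 2-form $\beta$ is bounded, so area contraction gives $\|\Phi_t^*\beta\|\le Ce^{-\delta t}$. Writing $i$ for the interior product, set

$$\zeta_T=\int_0^Ti_{-h}(\Phi_t^*\beta)\,dt.$$

As $T\to\infty$ these forms converge locally uniformly to a continuous 1-form $\zeta$. It satisfies $\zeta(h)=0$ and vanishes on $\mathcal Z$.

Cartan's formula gives $d(\omega+\zeta_T)=\Phi_T^*\beta\to0$. By Stokes' theorem, $\omega+\zeta$ has integral zero around every triangle. So $\omega+\zeta=dU$ for a $C^1$ function $U$, and

$$\langle\nabla U,h\rangle=\|h\|^2\ \text{ everywhere},\qquad\nabla U=0\ \text{ on }\mathcal Z.$$

The kernel of $Dh$ cannot contain a plane, because the trace on that plane would be zero. By the implicit function theorem, $\mathcal Z$ is locally contained in a $C^3$ curve. Sard's theorem for $C^1$ functions of one variable now shows that $U(\mathcal Z)$ is null.

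We apply [1, Proposition 6.4]: if a strict Lyapunov function maps its compact invariant exceptional set to a set with empty interior, then that exceptional set contains every internally chain transitive set. Hence $\mathcal L\subset\mathcal Z$ almost surely.

*Step 2: there is no drift along equilibria.* Call $p\in\mathcal Z$ *inner* if $\mathcal Z$ coincides near $p$ with an open $C^3$ arc. Fix a countable dense set of inner points. A compact connected subset of $\mathcal Z$ with more than one point contains an arc, and hence one of the chosen points. It therefore suffices to prove, for each inner $p$, that almost surely $p\in\mathcal L$ implies $x_n\to p$.

Take orthonormal coordinates $(s,w)\in\mathbb R\times\mathbb R^{d-1}$ at $p$ in which the arc is $w=g(s)$, with $g(0)=g'(0)=0$. Put $u=w-g(s)$. Near $p$, equation (2) reads

$$\dot s=-a(s)u+O(\|u\|^2),\qquad\dot u=-B(s)u+O(\|u\|^2),$$

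where $a$ and $B$ are $C^2$. Applying 2-contraction at $p$ to planes containing the $s$-axis gives $\langle B(0)u,u\rangle\ge\delta\|u\|^2$.

The function $\bar s=s-a(s)B(s)^{-1}u$ has derivative $O(\|u\|^2)$ along the flow. Hence $W=\bar s^2+\|u\|^2$ is non-increasing along the flow near $p$. It is $C^2$, and $p$ is an isolated zero of it.

Let $K$ be a small sublevel set of $W$ around $p$. If $p\in\mathcal L$, Lemma 2 shows that the conditional probability of eventually remaining in $K$ tends to one along a subsequence. By Lévy's zero–one law, this event occurs almost surely on $\{p\in\mathcal L\}$. Shrink $K$ to $p$ through a sequence. ∎

We turn to the constructions. We use the following extension theorem of Wells [18]; see also Le Gruyer [7].

***[Wells' theorem]*** *Let values $\phi_a$ and gradients $g_a$ be prescribed on a closed set $A\subset\mathbb R^m$. They extend to a function on $\mathbb R^m$ with 1-Lipschitz gradient provided that, for all $a,b\in A$,*

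$$\phi_b-\phi_a-\tfrac12\langle g_a+g_b,b-a\rangle\le\tfrac14\big(\|a-b\|^2-\|g_a-g_b\|^2\big). \tag{7}$$

The next lemma cancels the restoring force of (2) in one direction, at a cost of order $m^{-1/4}$ in the Hessian.

**Lemma 6.** *Let $0<\theta<\lambda_1^{-1/4}$, let $m$ be sufficiently large, and put $v=(1,\dots,1)/\sqrt m\in\mathbb R^m$. There is a smooth $g:\mathbb R^m\to\mathbb R$ such that:*

1. *$\|\nabla^2g-I\|\le1/(\theta m^{1/4})$;*
2. *$\mathsf Hg(x)-x\in\mathbb Rv$ for every $x$;*
3. *$\mathsf Hg(tv)=\alpha(t)v$, where $\alpha$ is strictly increasing and $\alpha(0)=\alpha'(0)=\alpha''(0)=0$.*

*Proof.* Let $A=(2\mathbb Z+1)^m$ and $s(a)=\sum a_i$. Coordinate differences in $A$ are even integers, so $\|a-b\|^2\ge2|s(a)-s(b)|$.

Choose a 1-Lipschitz, $4m$-periodic function $\ell$ with $|\ell|\le m^{3/4}$ that equals, on $[-m,m]$, the identity truncated at $\pm m^{3/4}$. Put $F=\operatorname{sgn}(\ell)\sqrt{|\ell|}$. Then

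$$|F(s)-F(t)|^2\le2|s-t|,\qquad|F|\le m^{3/8}.$$

Fix $\beta\in(\theta\lambda_1^{1/4},1)$, and prescribe $\phi_a=0$ and $g_a=\beta F(s(a))v$. The left side of (7) is at most $\frac12m^{-1/8}\|a-b\|^2$. The right side is at least $\frac14(1-\beta^2)\|a-b\|^2$. So an extension exists for large $m$.

The data are invariant under the lattice

$$\mathcal G=\{z\in2\mathbb Z^m:s(z)\in4m\mathbb Z\}.$$

The extensions form a convex set that is compact for locally uniform $C^1$ convergence. By the Markov–Kakutani theorem, one of them is $\mathcal G$-periodic. Convolve it with a narrow Gaussian. The result $\phi$ is real-analytic and $\mathcal G$-periodic, and $\|\nabla^2\phi\|\le1$. Its gradients on $A$ are as close to the $g_a$ as we wish.

Two sign vectors with the same sum differ by an element of $\mathcal G$. Hence $\phi(x+\Delta)$ depends on $\Delta$ only through $S=s(\Delta)$. It follows that $\mathsf H\phi(x)\in\mathbb Rv$ for all $x$.

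Write $\mathsf H\phi(tv)=b(t)v$. The function $b$ is analytic and periodic. Its derivative $b'(0)=\mathbb E[\langle v,\Delta\rangle\langle v,\nabla\phi(\Delta)\rangle]$ is arbitrarily close to

$$\beta m^{-1/2}\,\mathbb E[SF(S)]=\big(\beta\,\mathbb E|G_1|^{3/2}+o(1)\big)m^{1/4},$$

where we used the central limit theorem and uniform integrability. So for large $m$, the maximum $b'(t_*)$ of $b'$ exceeds $\theta m^{1/4}$. Define

$$g(x)=\tfrac12\|x\|^2-\frac{\phi(x+t_*v)-b(t_*)\langle v,x\rangle}{b'(t_*)}.$$

Properties 1 and 2 are immediate, and

$$\alpha(t)=t-\frac{b(t+t_*)-b(t_*)}{b'(t_*)}.$$

We have $\alpha(0)=0$ and $\alpha'\ge0=\alpha'(0)$, so $\alpha''(0)=0$. Since $\alpha$ is analytic, non-decreasing and unbounded, it is strictly increasing. ∎

### 4.1 Main Results

**Theorem 1.** *Let $f\in\mathcal F(d,\rho)$ and $1\le k\le d$. Then (2) is $k$-contracting in each of the following cases:*

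- *(i) $k=d$;*
- *(ii) $k\ge5\rho^4d$;*
- *(iii) $\rho^4d\le\lambda_k-\eta$ for some $\eta>0$, and $d\ge d_0(k,\eta)$.*

*In each case $\dim_H\mathcal L\le k$ almost surely. If $k=2$, the iterates converge almost surely. If $k=1$, they converge almost surely to the unique zero of $h$.*

*Proof.* By (3), $\partial_ih_i(x)$ is an average of $\partial_i^2f$ over edges of the cube $x+[-1,1]^d$. Thus $\operatorname{tr}Dh\ge\mu d$, which proves (i).

For the other cases, normalize $f=\frac12\|x\|^2-\rho\phi$ with $\|\nabla^2\phi\|\le1$. For $P\in\mathcal P_k$, (3) gives

$$\operatorname{tr}(P\,Dh(x)P^T)=k-\rho\,\mathbb E\langle P\Delta,P\nabla\phi(x+\Delta)\rangle\ge k-\rho\Lambda(d,k).$$

This is positive in case (ii) by Lemma 3, and in case (iii) by Lemma 4.

Douady and Oesterlé [3] proved that a compact invariant set of a $C^1$ map has Hausdorff dimension at most $k$ if the derivative uniformly contracts $k$-volumes on it. Apply this to $\Phi_1$ and $\mathcal L$.

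The case $k=2$ is Lemma 5. If $k=1$, the flow contracts distances exponentially, so its unique equilibrium is its only non-empty compact invariant set. ∎

**Theorem 2.** *Let $X$ be an inward field on $\mathbb R^k$.*

*(a) For each $\eta>0$ there is $m_0$, depending only on $\eta$, with the following property. If $m=\lfloor d/k\rfloor\ge m_0$ and $\rho^4m\ge\lambda_1+\eta$, then some $C^\infty$ function in $\mathcal F(d,\rho)$ carries $X$ globally.*

*(b) If $d=k+1$, then some $C^\infty$ function satisfying (A1) carries $X$.*

*(c) Suppose that $f$ carries $X$, that $K$ is an attractor of $X$, and that $x_0$ is in the basin of $JK$. Then*

$$\mathbb P(\mathcal L\subset JK)\ge1-C\sum_n\gamma(n)^2,$$

*with $C$ independent of the step-sizes. If $f$ carries $X$ globally, then for every $x_0$, almost surely, $\mathcal L$ is the image under $J$ of a compact invariant set of $X$.*

*Proof of (a). Step 1: a degenerate equilibrium.* Choose $\theta\in(0,\lambda_1^{-1/4})$ with $\theta^4(\lambda_1+\eta)>1$. Take $m_0\ge3$ large enough for Lemma 6.

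Split the coordinates into $k$ blocks of size $m$ and a remainder. Let $f_0$ be the sum of a copy of $g$ on each block and $\frac12\|\cdot\|^2$ on the remainder. Then $\sup\|\nabla^2f_0-I\|<\rho$.

Let $v_j$ be the copy of $v$ in block $j$. Put $\iota z=\sum z_jv_j$ and $\mathcal E=\iota\mathbb R^k$. By Lemma 6,

$$\mathsf Hf_0(x)-x\in\mathcal E,\qquad\mathsf Hf_0(\iota z)=\iota A(z),\qquad A(z):=(\alpha(z_1),\dots,\alpha(z_k)).$$

*Step 2: inserting a small field.* Let $N:\mathbb R^k\to\mathbb R^k$ be smooth and supported in $B_{1/4}$. We construct a smooth $\psi$ with

$$\mathsf H\psi(x)\in\mathcal E,\qquad\mathsf H\psi(\iota z)=\iota N(z),\qquad\|\nabla^2\psi\|\le C_d\|N\|_{C^2} \tag{8}$$

for all $x$ and $z$.

Let $\mathcal A_j$ consist of the points of $(2\mathbb Z+1)^d$ whose $j$-th block sum is $m-2$ and whose other block sums are $\pm(m-2)$. By symmetry, $\mathbb E[\Delta\mathbf 1_{\Delta\in\mathcal A_j}]=qv_j$ for some $q>0$ independent of $j$. Let $\chi$ be a smooth cutoff on $\mathbb R^d$, equal to one on $B_{1/4}$ and supported in $B_{1/2}$. Set

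$$\psi(y)=q^{-1}\sum_{j=1}^k\sum_{a\in\mathcal A_j}\chi(y-a)\,N_j(\iota^T(y-a)).$$

Bumps with different centers have disjoint supports, which gives the Hessian bound. The value $\psi(x+\Delta)$ depends on $\Delta$ only through its block sums, so $\mathsf H\psi(x)\in\mathcal E$.

Now suppose that a center $a$ contributes to $\psi(\iota z+\Delta)$. The even integer vector $a-\Delta$ is within $1/2$ of $\iota z$. It is therefore constant on each block and zero on the remainder. Its block sums are multiples of $2m$ of absolute value at most $2m-2$, so $a=\Delta$. Thus

$$\psi(\iota z+\Delta)=q^{-1}\sum_jN_j(z)\mathbf 1_{\Delta\in\mathcal A_j},$$

and (8) follows.

*Step 3: the choice of $N$.* Let $\chi_0:\mathbb R^k\to[0,1]$ be smooth, equal to one on $\overline B_1$ and supported in $B_2$. For small $r>0$ take

$$N(z)=-\chi_0(z/r)\big(A(z)+r^3X(z/r)\big).$$

The map $A$ and its first two derivatives vanish at zero, so $\|N\|_{C^2}=O(r)$. Hence $f=f_0+\psi$ lies in $\mathcal F(d,\rho)$ for small $r$.

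For this $f$, the component of (2) orthogonal to $\mathcal E$ is $\dot x_\perp=-x_\perp$. On $\mathcal E$ the equation is

$$\dot z=-(1-\chi_0(z/r))A(z)+\chi_0(z/r)\,r^3X(z/r).$$

It gives $\langle z,\dot z\rangle<0$ for $\|z\|\ge r$. So all compact invariant sets lie in $J(B_1)$, where $J=r\iota$. Also $-h(Jz)=r^2JX(z)$ for $\|z\|\le1$.

Finally, let $W$ be a smooth Lyapunov function for an attractor $JK$ within $\mathcal E$. For large $C$, the function $W(x-x_\perp)+C\|x_\perp\|$ is a strict Lyapunov function for $JK$ on a neighborhood in $\mathbb R^d$. Thus $JK$ is an attractor of (2).

*Proof of (b).* Let $b=(1,2,\dots,2^{d-1})$ and $\varepsilon=1/(2d)$. For $a\in\{\pm1\}^d$ define the affine function

$$\ell_a(y)=\langle b,a\rangle\langle b,y\rangle-\tfrac12\langle b,a\rangle^2-\varepsilon\langle a,y\rangle.$$

For distinct vertices $a,a'$ we have $|\langle b,a-a'\rangle|\ge2$. Hence

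$$\ell_a(a)-\ell_{a'}(a)=\tfrac12\langle b,a-a'\rangle^2-\varepsilon\langle a-a',a\rangle\ge1.$$

Mollify $\max_a\ell_a$ with an even kernel of small support, and add $\frac\varepsilon2\|y\|^2$. The result $f_0$ satisfies (A1). Near each vertex $a$ it equals $\ell_a+\frac\varepsilon2\|\cdot\|^2$.

For small $x$, the part of $f_0(\Delta+x)$ that is odd in $\Delta$ is $\langle b,\Delta\rangle\langle b,x\rangle$. Thus $\mathsf Hf_0(x)=\langle b,x\rangle b$ on some ball $B_{2r}$ with $r<1/8$.

Let $\iota$ be a linear isometry from $\mathbb R^k$ onto $b^\perp$. Choose a smooth $N:\mathbb R^d\to\mathbb R^d$, supported in $B_{1/2}$, with $N(x)=-r\iota X(\iota^Tx/r)$ on $B_{2r}$. For small $\tau>0$, the function

$$f(y)=f_0(y)+\tau\sum_{a\in\{\pm1\}^d}\langle a,N(y-a)\rangle$$

still satisfies (A1). On $B_{2r}$ its mean field is $h(x)=\langle b,x\rangle b+\tau N(x)$. There (2) is the product of a linear contraction along $b$ and a rescaled copy of $X$. So $f$ carries $X$ with $J=r\iota$.

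*Proof of (c).* Apply Lemma 2 to a smooth Lyapunov function on the basin of $JK$. With the stated probability, the iterates stay in a compact subset of the basin. The invariant set $\mathcal L$ then lies in $JK$. The last claim follows from Lemma 1 and the definition of carrying globally. ∎

## 5 Examples and thresholds

Theorem 2 can be applied to the following inward fields. In the first three examples, the stated behavior has probability close to one when $x_0$ is in the relevant basin and $\sum\gamma(n)^2$ is small.

**Ex.1: Two limits ($k=1$).** The field $X(z)=z-4z^3$ has the attractors $\pm\frac12$. The limit of SPSA-C depends on the starting point.

**Ex.2: A cycle ($k=2$).** In complex notation, $X(z)=(1+i-4|z|^2)z$ has the attracting periodic orbit $|z|=\frac12$. Since $\mathcal L$ is non-empty and invariant, it is the whole image of this circle. The iterates do not converge.

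**Ex.3: A torus ($k\ge2$).** Embed the $(k-1)$-torus as a hypersurface in $B_1$. On a tubular neighborhood, take the product of an irrational linear flow and a normal contraction. Patch this with the field $-z$. Every orbit on the torus is dense, so $\mathcal L$ is a torus of dimension $k-1$.

**Ex.4: Chaos ($k=3$).** The Lorenz field is inward after a translation and a dilation. It is therefore carried by a strongly convex function on $\mathbb R^4$. It is also carried by functions with $\kappa=1+O(d^{-1/4})$ in high dimension.

We can now state the thresholds. Each guarantee below refers to all objectives, initial points and step-sizes satisfying (A1) and (A2).

- $\kappa_1(d)$ is the supremum of the condition numbers that guarantee almost sure convergence to a point determined by $f$ and $c$.
- $\kappa_2(d)$ is the supremum of those that guarantee almost sure convergence.
- $\mathcal D(d,\rho)$ is the supremum of the $s$ such that $\mathbb P(\dim_H\mathcal L\ge s)>0$ for some instance with $f\in\mathcal F(d,\rho)$.

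**Corollary 1.**

1. *There is an absolute constant $c_0>0$ such that, for all $d$ and $\rho$,*
$$c_0\rho^4d-2\le\mathcal D(d,\rho)\le\lceil5\rho^4d\rceil.$$
2. *$d^{1/4}(\kappa_1(d)-1)\to2\lambda_1^{1/4}=2.325\ldots$ as $d\to\infty$.*
3. *The lower and upper limits of $d^{1/4}(\kappa_2(d)-1)$ lie between $2\lambda_2^{1/4}=2.727\ldots$ and $2(2\lambda_1)^{1/4}=2.765\ldots$.*
4. *$\kappa_2(d)=\infty$ if and only if $d\le2$.*

*Proof.* The upper bound in 1 follows from Theorem 1(ii), and is trivial if it exceeds $d$. For the lower bound, take $\eta=1$ in Theorem 2(a) and put

$$m_1=\lceil\rho^{-4}\max(m_0,\lambda_1+1)\rceil,\qquad k=\lfloor d/m_1\rfloor.$$

If $k\ge2$, Ex.3 gives $\mathcal D\ge k-1\ge d/m_1-2$. If $k<2$, the bound $\mathcal D\ge d/m_1-2$ is trivial.

For 2 and 3, note that $\kappa-1=2\rho/(1-\rho)$. Theorem 1(iii) with $k=1,2$ gives the lower bounds. For the upper bounds, take $\rho^4d=k(\lambda_1+2\eta)$ with $d$ large. Apply Theorem 2(a) and (c) to Ex.1 and Ex.2, and let $\eta\to0$.

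Statement 4 follows from Theorem 1(i) when $d\le2$. When $d\ge3$, it follows from Theorem 2(b) and (c) applied to Ex.3. ∎

## 6 Extensions and conclusions

On strongly convex objectives, the limiting dynamics of SPSA-C can have on the order of $\rho^4d$ degrees of freedom, and no more. Within that range the dynamics can be arbitrary. The proofs are unchanged if bounded martingale-difference noise is added to the function values, since (2) and Lemmas 1 and 2 are unaffected.

Our examples are worst-case objectives for a prescribed $c$. They depend on $c$ through a dilation, and we give no lower bound on the diameter of their limit sets. They are thus consistent both with the neighborhood guarantee of [13] and with convergence for a fixed objective and sufficiently small $c$.

We have not determined the exact constant in Corollary 1(3), where the two bounds differ by less than 1.5%. The upper value would be exact if $\Lambda(d,2)$ were asymptotically attained by two disjoint blocks of coordinates, as in the proof of Theorem 2.
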